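# Binary Support Recovery Below the Phase Transition via Restarted Weighted ℓ₁ Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Box-constrained weighted ℓ₁ minimization recovers a binary vector of length $n$ from $\delta n$ Gaussian measurements only when $\delta$ exceeds a threshold. Below the threshold, one may keep the measurements and solve the program again with fresh random weights. This paper determines how many such restarts are needed. For Gaussian perturbations of the best prior-based weights, the number is $\exp(n\mathcal E(\delta)+o(n))$, where $\mathcal E(\delta)$ is determined by two scalar equations. A special case gives the typical solid angle of a randomly projected orthant. Near the threshold, $L$ Gaussian restarts replace $2\log L$ measurements to first order. For a uniformly random signal, the best possible list of $L$ uninformative weight vectors replaces $\frac94\log L$.**

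***Index Terms*—Weighted ℓ₁ minimization, binary signals, uninformative priors, random restarts, solid angles.**

## I. Introduction

Let $x^*\in\{0,1\}^n$ be observed through

$$y=Ax^*+z,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1)$ entries and $z$ is noise. In the spectrum sensing problem of Zhang, Mitra, Huang and Michelusi [1], $x^*$ marks the occupied bands, and band $i$ has prior occupancy probability $\beta_i$. The relaxed maximum a posteriori estimator solves

$$\min_{x\in[0,1]^n}\ \tfrac12\|Ax-y\|^2+h\langle w,x\rangle\tag{2}$$

with $w_i=\log((1-\beta_i)/\beta_i)$ and rounds the result. Up to a constant, the penalty is the $\ell_1$ distance from the initial guess $(1\{w_i<0\})_i$ with weights $|w_i|$. The noiseless version is

$$\min_{x\in[0,1]^n}\ \langle w,x\rangle\quad\text{subject to}\quad Ax=y.\tag{3}$$

One experiment in [1] uses a prior drawn independently of the signal. Such a prior carries no information. Unlike a measurement, however, it can be redrawn at will, and a correct answer can be recognized from its residual. We therefore ask: *how many measurements can be replaced by $L$ uninformative priors?*

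### A. Prior Work on Binary Recovery and Random Cones

For a uniformly random signal, a single run of (3) has threshold $m=n/2$ [2], [3]. Thresholds for biased signals are also known [4]–[6]. Below the threshold, the existing exact results average over the matrix. They include the large deviation exponents of [4] and the expected angles of random cones [7], [8]. In particular, let $Z$ be the probability, given $A$, that standard Gaussian weights succeed. The conic Crofton formula [6] gives

$$\mathbb EZ=2^{-n}\sum_{j\le m}\binom nj.\tag{4}$$

If $Z$ were close to its mean, $L$ restarts would save about $\sqrt{(n/2)\log L}$ measurements. But all restarts share one matrix, so the relevant quantity is the typical value of $Z$. To our knowledge it has not been determined. The closest result is the proof of Gardner's formula [9], which gives the typical solid angle of an intersection of linearly many random half-spaces. Here the cone is specified by its generators, and it does not have that product structure.

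Random perturbation of an objective is used for sampling in [10], and retries are used empirically for binary recovery in [11], [12]. A simple provable scheme, in the spirit of [13], guesses $n-2m$ entries and solves for the rest. It saves $(\log L)/(2\log2)\approx0.72\log L$ measurements. Lattice methods need far fewer measurements when the noise is extremely small [14], but our subject is the program (2).

### B. Contributions

1. For every prior with finitely many levels and every rate below the threshold, we find the exact exponent of the number of Gaussian restarts, together with the optimal mean weights. Small noise of constant variance changes the achievable exponent arbitrarily little.
2. For a uniformly random signal, we find the optimal exchange rate near the threshold over all lists of weights chosen without seeing the data. It is $9/4$ measurements per unit of $\log L$, compared with $2$ for Gaussian weights.

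### C. Organization and Notation

Section II treats Gaussian restarts, Section III treats arbitrary lists, and Section IV concludes. The proofs are in the appendices.

Logarithms are natural, $x_\pm=\max(\pm x,0)$, and $\circ$ is the entrywise product. We write $G$ for a standard normal variable, $\varphi$ and $\Phi$ for its density and distribution function, and $g,g'$ for independent standard normal vectors. The $i$-th row of a matrix $R$ is $R^i$. Constants $C,c_0>0$ do not depend on $n$ and may change between lines. "With high probability" means with probability tending to one as $n\to\infty$ and $m/n\to\delta$.

## II. Sample Complexity Analysis for Gaussian Restarts

### A. Support Recovery Conditions

Let $\sigma_i=1-2x_i^*$ and let $\mathcal L$ be the row space of $A\operatorname{diag}(\sigma)$. Put

$$\mathcal C=\mathbb R^n_++\mathcal L,\qquad \mathcal K=\mathbb R^n_+\cap\mathcal L^\perp .$$

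*Lemma 1* (**Exact Recovery**): For $z=0$, the vector $x^*$ is the unique solution of (3) if and only if $\sigma\circ w$ lies in the interior of $\mathcal C$.

Indeed, the feasible directions at $x^*$ are the vectors $\sigma\circ u$ with $u\in\mathcal K$, and $\mathcal C$ is the dual cone of $\mathcal K$.

The next lemma replaces membership in $\mathcal C$ by a quadratic penalty.

*Lemma 2* (**Softening**): Let $\mathcal C\supseteq\mathbb R^n_+$ be any closed convex cone, and define

$$U(b)=-\log\mathbb P(b+g\in\mathcal C),\qquad U_\kappa(b)=-\log\mathbb E\,e^{-\operatorname{dist}(b+g,\mathcal C)^2/(2\kappa)}.$$

Then $\sqrt{2U}$ is 1-Lipschitz. For $0<\kappa\le1/81$,

$$\sqrt{2U_\kappa(b)}\le\sqrt{2U(b)}\le\sqrt{2U_\kappa(b)}+\epsilon_\kappa\sqrt n+\kappa\|b\|,\tag{5}$$

where $\epsilon_\kappa$ depends only on $\kappa$ and tends to zero with it.

See Appendix A for the proof.

### B. The Number of Restarts

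Partition the indices into a fixed number $K$ of classes, and let $j(i)$ be the class of $i$. The signal is independent of $A$. Assume that the empirical law of $(j(i),\sigma_i)$ converges to that of a pair $(J,\sigma)$ with

$$\mathbb P(J=j)>0,\qquad \mathbb P(\sigma=-1\mid J=j)=\beta_j\in(0,1).$$

This covers signals drawn from a prior with $K$ levels. With $G$ independent of $(J,\sigma)$, the single-run threshold is

$$\delta_c=\min_{\mu\in\mathbb R^K}\mathbb E(\sigma\mu_J+G)_-^2.\tag{6}$$

Given $\bar w\in\mathbb R^K$, each restart uses $w_i=\bar w_{j(i)}+g_i$ with a fresh $g$. Let $Z(\bar w)$ be its success probability, conditional on $A$ and $x^*$. By Lemma 1, $Z(\bar w)=e^{-U(b)}$ with $b_i=\sigma_i\bar w_{j(i)}$. The number of restarts until success is geometric with mean $1/Z(\bar w)$.

For $\theta\in[0,1)$, put $\bar\theta=\sqrt{1-\theta^2}$ and

$$f_\theta(x)=\Phi(x/\bar\theta)+\theta e^{-x^2/2}\,\Phi(-\theta x/\bar\theta),\qquad\lambda_\theta=-\log f_\theta.\tag{7}$$

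For $\rho\in[0,1]$, let $X=\sigma\mu_J+\rho G$, where $\mu=\mu(\theta,\rho)\in\mathbb R^K$ minimizes $\mathbb E\lambda_\theta(X)$.

*Lemma 3* (**Solvability**): The minimizer $\mu$ is unique. For every $\delta\in(0,\delta_c)$ there is $(\theta,\rho)\in(0,1)^2$ such that

$$\rho^2\,\mathbb E\lambda_\theta''(X)=\rho^2\,\mathbb E\lambda_\theta'(X)^2=\delta.\tag{8}$$

See Appendix B for the proof.

*Theorem 1:* Let $0<\delta<\delta_c$, take any solution of (8), and define

$$\mathcal E(\delta)=\mathbb E\lambda_\theta(X)-\frac\delta2-\delta\log\frac\rho\theta,\qquad \bar w^*=\frac{\mu}{\sqrt{1-\rho^2}}.\tag{9}$$

Then, in probability,

$$-\frac1n\log Z(\bar w^*)\to\mathcal E(\delta),\qquad-\frac1n\log\sup_{\bar w\in\mathbb R^K}Z(\bar w)\to\mathcal E(\delta).\tag{10}$$

In particular, all solutions of (8) give the same $\mathcal E(\delta)$. With high probability, $e^{Rn}$ restarts around $\bar w^*$ recover $x^*$ if $R>\mathcal E(\delta)$, and $e^{Rn}$ restarts around any $\bar w$ fail if $R<\mathcal E(\delta)$.

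See Appendix C for the proof.

### C. Discussion of Theorem 1

*Corollary 1:* Let $\mathsf H=\mathbb E[-\beta_J\log\beta_J-(1-\beta_J)\log(1-\beta_J)]$. Then $\mathcal E(\delta)\ge(\delta_c-\delta)/2$, and

$$\mathcal E(\delta)=\big(\tfrac12+o(1)\big)(\delta_c-\delta)\quad\text{as }\delta\uparrow\delta_c,\tag{11}$$

$$\mathcal E(\delta)=\mathsf H-\tfrac\delta2\log\tfrac1\delta+O(\delta)\quad\text{as }\delta\downarrow0.\tag{12}$$

*Corollary 2:* For every $R>\mathcal E(\delta)$ there is $c_0>0$ with the following property. Solve (2) with $h=c_0\sqrt n$ for $e^{Rn}$ restarts around $\bar w^*$, round each solution, and return the candidate with the smallest residual. With high probability, this returns $x^*$ for every $z$ with $\|z\|\le h$.

These are proved in Appendices D and E.

*Remark 1:* For $K=1$ and $\beta_1=1/2$, we have $\mu=0$ and $\delta_c=1/2$. Here $Z(0)$ is the solid angle of the orthogonal projection of $\mathbb R^n_+$ onto a random subspace of dimension $n-m$. The mean (4) has an exponent that vanishes quadratically at $\delta=1/2$, whereas (11) is linear. As $\delta\downarrow0$, the mean predicts a gain of $\delta\log(1/\delta)$ over exhaustive search, twice the true gain in (12).

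*Remark 2:* The proof writes the log-probability as the cost of an $n$-dimensional diffusion [15]. It then couples $n$ copies of an explicit scalar diffusion to this process, once for each bound. Several ingredients have precedents:

- Formula (9) was suggested by the one-step replica functional of the perceptron [16].
- The scalar diffusion is of the kind used in [17], and martingale duality appears for spin glasses in [18].
- Uniform spectral estimates play a similar role in [19].
- Gordon's inequality is used to constrain empirical distributions in [20].

## III. Binary Signal Recovery With the Best Uninformative Priors

Let $x^*$ be uniform on $\{0,1\}^n$ and let $z=0$. A list of weight vectors, possibly random, is *uninformative* if it is independent of $(A,x^*)$. It *succeeds* if $x^*$ is the unique solution of (3) for one of its members. Let $\mathcal E^*(\delta)$ be the infimum of the rates $R$ for which some uninformative lists of size $e^{Rn}$ succeed with high probability.

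*Theorem 2:* (a) If $0<\delta<1/2$ and $R<\frac49(\frac12-\delta)$, then every sequence of uninformative lists of size $e^{Rn}$ fails with high probability.

(b) The constant is sharp:

$$\lim_{\delta\uparrow1/2}\frac{\mathcal E^*(\delta)}{1/2-\delta}=\frac49.\tag{13}$$

See Appendix F for the proof. Part (b) is attained by the following procedure, with $k$ close to $\frac4{27}(n/2-m)$ and $M$ large.

**Algorithm 1: Restarts With Sparse Guesses.**

**Input:** $y$, $A$, $k$, $M$.

**Repeat**

1. Draw $k$ indices independently and uniformly, and call their set $\mathcal T$.
2. Draw $w=g$, and add $\pm M$ to each entry in $\mathcal T$, using independent fair signs.
3. Solve (3).

**Until** the solution is binary.

*Remark 3:* Each round guesses far too few entries to bring a typical reduced problem above its threshold. Entries differ in value, however: the number of measurements saved by knowing one of them is approximately distributed as $G_+^2$. The successful round is one that happens to select valuable entries and guess them correctly. The constant comes from the identity $\frac12\mathbb E\exp(\frac49G_+^2)=1$.

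## IV. Conclusions

Random weights can substitute for measurements, at a much less favorable rate than the expected angle suggests. Theorem 1 gives the whole trade-off for isotropic Gaussian perturbations. Theorem 2 gives its optimal initial slope over all uninformative lists. The value of $\mathcal E^*(\delta)$ away from the threshold remains open.

## Appendix A: Proof of Lemma 2

Conditioned on $b+g\in\mathcal C$, the vector $g$ has mean $-\nabla U(b)$ and relative entropy $U(b)$ with respect to its original law. Hence $\|\nabla U\|^2\le2U$, which proves the Lipschitz claim. The inequality $U_\kappa\le U$ is immediate.

Put $a=\kappa^{-1/4}\ge3$. For all real $x$,

$$\Phi(a-x)\ge\Phi(a/2)e^{-x^2/2}.$$

This is clear for $x\le a/2$. For $a/2<x\le a$, use $e^{-9/8}<1/2$. For $x>a$, use $\Phi(-s)\ge\frac12e^{-s-s^2/2}$ with $s=x-a$.

Let $w+d$ be the point of $\mathcal C$ nearest to $w$. Since $\mathcal C+\mathbb R^n_+=\mathcal C$,

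$$\mathbb P\big(w+\sqrt\kappa(g'+a\mathbf 1)\in\mathcal C\big)\ge\prod_i\Phi(a-d_i/\sqrt\kappa)\ge\Phi(a/2)^ne^{-\|d\|^2/(2\kappa)}.$$

Averaging over $w=b+g$ and rescaling gives $U(b')\le U_\kappa(b)-n\log\Phi(a/2)$, where $b'=(b+\kappa^{1/4}\mathbf 1)/\sqrt{1+\kappa}$. The Lipschitz bound now yields (5). ∎

## Appendix B: Proof of Lemma 3

For $\theta\in(0,1)$, completing the square gives

$$f_\theta(x)=\mathbb E\,e^{-(x+\bar\theta G)_-^2/(2\theta^2)}=\theta e^{-x^2/2}\,\mathbb E\,e^{(\theta x+\bar\theta G)_+^2/2}.\tag{14}$$

Let $\psi_\theta$ be the second summand in (7) divided by $f_\theta$. It is the probability of $\{x+\bar\theta G<0\}$ under the law tilted by the first integrand in (14). We drop the subscript $\theta$ where convenient.

By (14), both $f$ and $e^{x^2/2}f$ have positive derivatives, and the logarithm of the latter has a positive second derivative. Differentiating (7) gives $f''+xf'+\psi f=0$. Therefore

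$$\lambda''=\psi+\lambda'(\lambda'-x),\qquad0\le\psi<\lambda''<1.\tag{15}$$

These relations also hold for $\lambda_0=-\log\Phi$.

The function $\mu\mapsto\mathbb E\lambda(X)$ is thus strictly convex, and it is coercive because $0<\beta_j<1$. Its minimizer is unique and continuous in $(\theta,\rho)\in[0,1)\times[0,1]$, and it satisfies

$$\mathbb E[\sigma\lambda'(X)\mid J]=0.\tag{16}$$

Gaussian integration by parts then gives $\mathbb E[X\lambda'(X)]=\rho^2\mathbb E\lambda''(X)$. By (15), system (8) is equivalent to

$$\mathbb E\psi(X)=\delta,\qquad\rho^2\mathbb E\lambda''(X)-\mathbb E\psi(X)=0.\tag{17}$$

The second expression is nonpositive at $\rho=0$ and positive at $\rho=1$. Also $\mathbb E\psi(X)=0$ at $\theta=0$. We claim that $\mathbb E\psi(X)\to\delta_c$ as $\theta\uparrow1$, uniformly in $\rho$. The Poincaré–Miranda theorem then gives a solution of (17), necessarily in $(0,1)^2$.

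To prove the claim, take a sequence along which $\theta\uparrow1$ and $\rho$ converges, and put $s^2=\rho^2+\bar\theta^2$. For fixed $\mu'$,

$$s^{-2}\,\mathbb E\lambda_\theta(s\sigma\mu'_J+\rho G)\to\tfrac12\mathbb E(\sigma\mu'_J+G)_-^2 .$$

If $\lim\rho>0$, this follows from $\lambda_\theta(x)\to x_-^2/2$. If $\lim\rho=0$, it follows by expanding the first exponential in (14). In both cases, Jensen's inequality applied to (14) provides domination.

By convexity, $\mu/s$ converges to the unique minimizer $\mu^c$ in (6). In the first case $\psi_\theta(x)\to1\{x<0\}$ locally uniformly off zero, and in the second case the tilt tends to one. Either way, $\mathbb E\psi(X)\to\mathbb P(Y<0)$ for $Y=\sigma\mu^c_J+G$. Optimality of $\mu^c$ and integration by parts give $\delta_c=-\mathbb E[YY_-]=-\mathbb E[GY_-]=\mathbb P(Y<0)$. ∎

## Appendix C: Proof of Theorem 1

From now on the signs $\sigma_i$ are absorbed into the columns of $A$. Thus $\mathcal L$ is the row space of $A$, which is still standard Gaussian.

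### 1) A scalar diffusion

Put $T=1/(1-\rho^2)$ and $v=\bar\theta^2T$. For $0\le r\le v$, define

$$\Lambda(r,x)=-\log\mathbb E\exp\Big(-\frac{(x+\sqrt{v-r}\,G)_-^2}{2(T-v)}\Big).$$

For $r<v$, (14) gives $\Lambda(r,x)=\lambda_{\theta_r}(x/\sqrt{T-r})$ with $\theta_r^2=(T-v)/(T-r)$. Hence $0<\Lambda''<1/(T-r)$. Also $\partial_r\Lambda+\frac12\Lambda''-\frac12\Lambda'^2=0$.

Let $\xi_0=\sqrt T X$ and $d\xi=p\,dr+dW$, where $W$ is an independent Brownian motion and

$$p=-\Lambda'(r,\xi)\ge0,\qquad k=\Lambda''(r,\xi).$$

By Itô's formula, $dp=-k\,dW$, and the bounded process $k$ has drift $k^2$. Both $\mathbb Ep^2$ and $\mathbb Ek$ therefore have derivative $\mathbb Ek^2$. They agree at $r=0$ by (8), so they have a common value $a(r)$.

Given $\xi_0$, the law of $\xi_v$ is $\mathcal N(\xi_0,v)$ tilted by $e^{-\Lambda(v,\cdot)}$. Thus $\mathbb P(\xi_v<0)=\mathbb E\psi(X)=\delta$. Since $k\to1\{\xi_v<0\}/(T-v)$ as $r\uparrow v$, the function $\chi=\delta/a$ satisfies

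$$\chi(0)=T-1,\qquad\chi(v)=T-v,\qquad0<-\chi'=\frac{\delta\,\mathbb Ek^2}{a^2}<\frac{\chi}{T-r}.$$

It follows that $\chi/(T-r)$ increases strictly to $1$. Consequently $\chi k<\chi/(T-r)<1$ and $-\chi'<1$ for $r<v$.

The map $r\mapsto t=r+\chi(r)-\chi(0)$ is therefore an increasing bijection from $[0,v]$ to $[0,1]$. We index all quantities by $t$ from now on. Put

$$c=(dr/dt)^{1/2}=(1+\chi')^{-1/2},\qquad\alpha=ck,\qquad\zeta=c(1-\chi k),\qquad s=\xi+\chi p.$$

With $W$ denoting a Brownian motion in the new time,

$$d\xi=c^2p\,dt+c\,dW,\qquad dp=-\alpha\,dW,\qquad ds=p\,dt+\zeta\,dW.\tag{18}$$

At the endpoint, $p_1\ge0$ and $s_1=(\xi_1)_+\ge0$. Both $\alpha$ and $\zeta$ are positive. On every $[0,t_0]$ with $t_0<1$, they are bounded and $\zeta$ is bounded away from zero. The formula for $\chi'$ gives

$$(\mathbb E\alpha)^2-\delta\,\mathbb E\alpha^2=a^2,\qquad\mathbb E(c-\zeta)^2=\delta(c^2-1).\tag{19}$$

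Itô's formula for $\Lambda$ gives $\mathbb E\lambda(X)=\frac12\int a\,dr+\delta/2$. Since $dt=dr+d\chi$ and $\chi_0/\chi_1=\rho^2/\theta^2$,

$$\mathcal E=\frac12\int_0^1a_t\,dt.\tag{20}$$

Finally, let $P=-\rho\lambda'(X)$. Then $p_0$ is a positive multiple of $P$, and $s_0-\sigma\bar w^*_J$ is a positive multiple of $G+P$. By (8),

$$-\mathbb E[GP]=\mathbb EP^2=\delta,\qquad\mathbb E[G(G+P)]=\mathbb E(G+P)^2=1-\delta.\tag{21}$$

### 2) Three properties of the matrix

We use two standard tools. Gordon's inequality [21], [22] states that, for compact index sets and continuous $\nu_\iota$ and $F$,

$$\mathbb P\Big(\min_\iota\max_u\,[\nu_\iota^TAu+F(\iota,u)]<x\Big)\le2\,\mathbb P\Big(\min_\iota\max_u\,[\|\nu_\iota\|\langle g,u\rangle+\|u\|\langle g',\nu_\iota\rangle+F(\iota,u)]\le x\Big).\tag{22}$$

Concentration on $SO(n)$ [23] states that a function $F$ that is $C\sqrt n$-Lipschitz in the Frobenius norm satisfies

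$$\mathbb P(|F-\operatorname{median}F|>\epsilon n)\le Ce^{-c_0\epsilon^2n^2}.\tag{23}$$

All singular values of $A$ are of order $\sqrt n$ with high probability. So that the rest of the proof can treat $A$ as fixed, we establish three more properties that hold with high probability.

**(P1)** *For all $\nu$ and $\bar w$, $\|(b+A^T\nu)_-\|\ge c_0\sqrt n(\|\nu\|+\|\bar w\|)$.*

Apply (22), minimizing over $\|\nu\|+\|\bar w\|=1$ and maximizing over $u\le0$ with $\|u\|\le1$. The comparison value, divided by $\sqrt n$, is asymptotically at least the minimum of

$$\big(\mathbb E(\sigma\bar w_J+\|\nu\|G)_-^2\big)^{1/2}-\sqrt\delta\,\|\nu\|.$$

This is positive for $\nu\ne0$ because $\delta<\delta_c$. It is positive for $\nu=0$ because $0<\beta_j<1$. Compactness finishes the argument.

For a positive diagonal matrix $D$, define

$$H(D)=D-DA^T(ADA^T)^{-1}AD,\qquad\text{so that}\qquad x^THx=\min_{\ell\in\mathcal L}(x+\ell)^TD(x+\ell).$$

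Let $\tau(D)>0$ be the solution of $\sum_iD_i/(\tau+mD_i)=1$.

**(P2)** *For each fixed $\Gamma$, $\operatorname{tr}H(D)=\tau(D)+o(n)$ uniformly over $\Gamma^{-1}\le D_i\le\Gamma$.*

First fix $D$, and let $A_i$ be the columns of $A$. The Sherman–Morrison formula gives

$$H_{ii}=\frac{D_i}{1+D_i\gamma_i},\qquad\gamma_i=A_i^T\Big(\sum_{j\ne i}D_jA_jA_j^T\Big)^{-1}A_i.$$

With high probability, all these inverses have norm $O(1/n)$. Concentration of Gaussian quadratic forms and rank-one interlacing then give $\max_i|\gamma_i-\gamma|=o(1)$, where $\gamma=\operatorname{tr}(ADA^T)^{-1}$. The identity $\sum_iH_{ii}/D_i=n-m$ forces $\gamma=m/\tau+o(1)$. Hence the median of $\operatorname{tr}H(D)$ is $\tau(D)+o(n)$, uniformly in $D$.

Next, $\operatorname{tr}H=\operatorname{tr}(O^TD^{-1}O)^{-1}$, where $O$ is a uniformly random orthonormal frame spanning $\mathcal L^\perp$. This is $C\sqrt n$-Lipschitz in $O$. By (23), we may take a union bound over the $e^{O(n)}$ matrices $D$ in range whose entries are powers of $1+\epsilon$. Both $\operatorname{tr}H$ and $\tau$ are monotone and homogeneous of degree one, which extends the estimate to all $D$.

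Split the indices into $2K$ groups according to $(j(i),\sigma_i)$. Let $\mathcal Q$ consist of the vectors whose restriction to each group, of size $N$ say, is a permutation of $(\Phi^{-1}(l/(N+1)))_{l\le N}$. The law of large numbers in Wasserstein distance gives $\mathbb E\operatorname{dist}(g,\mathcal Q)=o(\sqrt n)$. For $q\in\mathcal Q$, define vectors $\xi_0(q),p_0(q),s_0(q)$ by substituting $(j(i),\sigma_i,q_i)$ for $(J,\sigma,G)$. Let $b^*_i=\sigma_i\bar w^*_{j(i)}$.

**(P3)** *Uniformly over $\ell\in\mathcal L$ and $u\in\mathcal L^\perp$,*

$$\min_{q\in\mathcal Q}\langle p_0(q),\ell\rangle\le o(\sqrt n)\|\ell\|,\qquad\min_{q\in\mathcal Q}\langle s_0(q)-b^*,u\rangle\le o(\sqrt n)\|u\|.$$

Apply (22) to $\min_{\|\nu\|=1}\max_q[-\nu^TAP(q)]$, and choose $q$ nearest to $g$ in the comparison problem. By (21), the comparison value is at least $n(\delta-\sqrt\delta\sqrt\delta)-o(n)=-o(n)$. This proves the first bound. For the second, regard $\mathcal L^\perp$ as the row space of an $(n-m)\times n$ Gaussian matrix and use the second half of (21).

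### 3) The diffusion in $\mathbb R^n$

By (P1), $\operatorname{dist}(b,\mathcal C)\ge c_0\sqrt n\|\bar w\|$, so $Z(\bar w)\le\exp(-c_0^2n\|\bar w\|^2/2)$. It therefore suffices to consider bounded $\bar w$. For these, $U_\kappa(b)\le U(b)\le Cn$, since $\mathcal C\supseteq\mathbb R^n_+$.

Fix $\kappa$. Put $F=\operatorname{dist}(\cdot,\mathcal C)^2/(2\kappa)$ and

$$V(t,x)=-\log\mathbb E\,e^{-F(x+\sqrt{1-t}\,g)}.$$

Prékopa's theorem gives $\nabla^2V\succeq0$. The Hessian is also a tilted mean of $\nabla^2F$ minus a covariance matrix, so $\nabla^2V\preceq I/\kappa$.

Let $B$ be a Brownian motion in $\mathbb R^n$. Solve $dY=u\,dt+dB$ with $Y_0=b$ and $u_t=-\nabla V(t,Y_t)$. With $M_t=\nabla^2V(t,Y_t)$, Itô's formula gives $du=-M\,dB$ and

$$U_\kappa(b)=\frac12\mathbb E\int_0^1\|u_t\|^2dt+\frac\kappa2\mathbb E\|u_1\|^2.\tag{24}$$

The vector $Y_1+\kappa u_1$ is the projection of $Y_1$ onto $\mathcal C$. Hence $u_1\in\mathcal K$ and $\langle u_1,Y_1+\kappa u_1\rangle=0$. Since $u$ is a martingale, $u_t\in\mathcal K$ for all $t$, and the columns of $M_t$ lie in $\mathcal L^\perp$. Itô's formula for $\langle u,Y\rangle$, combined with (24), gives

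$$2U_\kappa(b)=\mathbb E\int_0^1\operatorname{tr}M_t\,dt-\langle u_0,b\rangle.\tag{25}$$

By (24), both $\|u_0\|^2$ and $\mathbb E\|Y_1\|^2$ are at most $Cn$.

### 4) The coupling

Fix $\epsilon\in(0,\kappa)$, a vector $q\in\mathcal Q$, and a predictable $n\times n$ matrix process $R_t$. Let $\Pi_t$ project onto the right singular vectors of $R_t$ with singular values at most $1/\epsilon$. Then $\operatorname{rank}(I-\Pi)\le\epsilon^2\|R\|_F^2$. With an independent Brownian motion $B'$, define

$$r_i=\big(\|R^i\Pi\|^2+\epsilon^2\big)^{1/2}\in[\epsilon,2/\epsilon],\qquad dW_i=\frac{R^i\Pi\,dB+\epsilon\,dB_i'}{r_i}.$$

Each $W_i$ is a standard Brownian motion. Its covariation with $\int R^idB$ has density

$$\tilde r_i=\|R^i\Pi\|^2/r_i\ge r_i-\epsilon\ge0.$$

Run $n$ copies of (18), driven by the $W_i$ and started from $\xi_0(q)$. In Steps 4–6, the symbols $p$ and $s$ denote the resulting vectors. Their coordinatewise laws do not depend on $R$, and $\mathbb E\|p_t\|^2=na_t+o(n)$.

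For each $t<1$, the empirical law of the $\xi_{i,t}$ converges in probability to the scalar law of $\xi_t$, uniformly in $R$ and $q$. To see this, let $\phi$ be smooth, bounded and 1-Lipschitz. The drift of $\xi$ is nonincreasing in space, so $x\mapsto\mathbb E[\phi(\xi_t)\mid\xi_{t'}=x]$ is 1-Lipschitz for $t'\le t$. The instantaneous covariance matrix of $W$ has norm at most $2\epsilon^{-4}$. Itô's formula therefore gives

$$\operatorname{Var}\Big(\frac1n\sum_i\phi(\xi_{i,t})\Big)\le\frac{2}{\epsilon^4n}\int_0^1c^2dt=\frac{2v}{\epsilon^4n}.$$

The mean converges by the choice of initial conditions. In particular, (19) holds for empirical averages, with errors that tend to zero in $L^1$ on every $[0,t_0]$ with $t_0<1$.

Below, constants may depend on $t_0$ but not on $\epsilon$. Limits are taken in the order $n\to\infty$, $\epsilon\downarrow0$, $t_0\uparrow1$.

### 5) Upper bound on $Z$

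Choose $\ell\in\mathcal L$ of least norm such that $S=Y_1+\kappa u_1+\ell\ge0$. By (P1), $\|\ell\|\le C\|\ell_-\|\le C\|Y_1\|$. The martingale representation theorem gives

$$S=b+\ell_0+\int_0^1u\,dt+\kappa u_1+\int_0^1N\,dB.$$

Here $\ell_0\in\mathcal L$, the columns of $N-I$ lie in $\mathcal L$, and $\|\ell_0\|^2+\mathbb E\int\|N\|_F^2dt\le Cn$.

Use the coupling with $R=N$. By (P3), we can choose $q$ with $\langle p_0,\ell_0\rangle\le o(n)$. By (16), $\langle p_0,b\rangle=o(n)$ for all bounded $\bar w$. Expanding $0\le\mathbb E\langle p_1,S\rangle$ and using (20) and (24), we obtain

$$\mathbb E\int_0^1\sum_i\alpha_i\tilde r_i\,dt\le\mathbb E\int_0^1\langle p,u\rangle dt+\kappa\,\mathbb E\langle p_1,u_1\rangle+o(n)\le U_\kappa(b)+n\mathcal E+\tfrac12\kappa na_1+o(n).\tag{26}$$

To bound the left side from below, fix $t\le t_0$ and put

$$\hat\alpha_i=\alpha_i+\epsilon,\qquad D_i=\hat\alpha_i/r_i,\qquad Q=\sum_i\hat\alpha_ir_i.$$

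The entries of $D$ lie in a fixed compact subset of $(0,\infty)$, so (P2) applies. Moreover $N^TDN\succeq H(D)$ and $0\preceq H(D)\preceq D\preceq(C/\epsilon)I$. Hence

$$Q=\sum_iD_ir_i^2\ge\operatorname{tr}(\Pi N^TDN\Pi)\ge\tau(D)-C\epsilon\|N\|_F^2-o(n).$$

The Cauchy–Schwarz inequality and the definition of $\tau$ give

$$\Big(\sum_i\hat\alpha_i\Big)^2\le\sum_i\hat\alpha_i^2\,\frac{\tau+mD_i}{D_i}=\tau Q+m\sum_i\hat\alpha_i^2.$$

By (19), this implies $\tau Q\ge n^2(a_t^2-C\epsilon-o(1))$. Combining the two bounds yields

$$\sum_i\alpha_i\tilde r_i\ge na_t-C\epsilon(n+\|N\|_F^2)-o(n).$$

The integrand in (26) is nonnegative for $t>t_0$. Taking the stated limits gives $U_\kappa(b)\ge n(\mathcal E-\kappa a_1/2)-o(n)$, uniformly over bounded $\bar w$. Since $U\ge U_\kappa$ and $\kappa$ is arbitrary, $\sup_{\bar w}Z(\bar w)\le e^{-n\mathcal E+o(n)}$.

### 6) Lower bound on $Z$

Take $b=b^*$ and use the coupling with $R=M$. Since $\epsilon<\kappa$, we have $\Pi=I$. By (P3), we can choose $q$ with $\langle u_0,s_0-b^*\rangle\le o(n)$. Expanding $0\le\mathbb E\langle u_1,s_1\rangle$ gives

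$$\mathbb E\int_0^1\sum_i\zeta_i\tilde r_i\,dt\le\langle u_0,s_0\rangle+\mathbb E\int_0^1\langle u,p\rangle dt\le\langle u_0,b^*\rangle+U_\kappa(b^*)+n\mathcal E+o(n).\tag{27}$$

For $t\le t_0$, put $D_i=r_i/\zeta_i$, $Q=\sum_i\zeta_ir_i$ and $N=D^{-1}H(D)$. The columns of $N-I$ lie in $\mathcal L$, and $N^TDN=H(D)$. Therefore

$$\operatorname{tr}M=\operatorname{tr}(M^TN)\le\|D^{-1/2}M\|_F\,\|D^{1/2}N\|_F\le\sqrt{Q\operatorname{tr}H(D)}.$$

Sum the elementary inequality $d\zeta^2+(c-\zeta)^2\ge c^2d/(1+d)$ over $i$, with $d=mD_i/\tau$. This gives

$$\frac{mQ}{\tau}+\sum_i(c-\zeta_i)^2\ge c^2m.$$

By (19), $Q\ge\tau-o(n)$. Together with (P2), this shows

$$\operatorname{tr}M\le Q+o(n)\le\sum_i\zeta_i\tilde r_i+C\epsilon n+o(n).$$

For $t>t_0$, use $\operatorname{tr}M\le n/\kappa$. Substituting into (25) and using (27), we find $U_\kappa(b^*)\le n\mathcal E+o(n)$. Lemma 2, with $\kappa\downarrow0$, gives $Z(\bar w^*)\ge e^{-n\mathcal E-o(n)}$. ∎

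## Appendix D: Proof of Corollary 1

We use the scalar process (18). Put $Q=T+v-2$ and $V=\chi_0p_0+\int_0^1\chi\,dp$. Since $\chi^2da=-\delta\,d\chi$, we have $\mathbb EV^2=\delta Q$. Moreover,

$$0\le s_1=\sigma\bar w^*_J+\sqrt{Q+1}\,G'+V+\int_0^1p\,dt,$$

where $G'$ is standard normal and independent of $(J,\sigma)$. By (6) and (20),

$$\sqrt{\delta_c(Q+1)}\le\sqrt{\delta Q}+\sqrt{2\mathcal E}\le\sqrt{(\delta+2\mathcal E)(Q+1)}.$$

Thus $2\mathcal E\ge\delta_c-\delta$.

For the reverse bound, project $-p_1$ onto the Gaussian space spanned by $G$ and $W$, and normalize the projection to a standard normal variable $G''$. By (18) and (21),

$$\big(\mathbb E[-p_1G'']\big)^2=\delta a_0+\int_0^1a^2c^2dt=\delta a_1+\int_0^1a^2dt,$$

where we used $c^2dt=dt-d\chi$ and $a^2d\chi=-\delta\,da$. On the other hand, $p_1\ge0$ and (16) imply

$$\mathbb E[-p_1G'']\le\mathbb E[p_1(\sigma\mu^c_J+G'')_-]\le\sqrt{a_1\delta_c}.$$

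Since $a$ is increasing, it follows that

$$\delta\,\frac{1-\rho^2}{\rho^2}=a_0\le2\mathcal E\le\frac{a_1}{a_0}(\delta_c-\delta)=\frac{\rho^2}{\theta^2}(\delta_c-\delta).\tag{28}$$

As $\delta\uparrow\delta_c$, the first equation in (17) keeps $\theta$ away from zero, so (28) forces $\rho\to1$. The second equation in (17) and the strict inequality $\psi<\lambda''$ then force $\theta\to1$. This proves (11).

As $\delta\downarrow0$, (17) and the claim in Appendix B force $\theta\to0$. For $\theta\le1/2$, the minimizer $\mu$ is bounded, $\mathbb E\psi(X)\asymp\theta$, and $\mathbb E\lambda''(X)\asymp1$. Hence $\theta\asymp\rho^2\asymp\delta$, and

$$\mathbb E\lambda_\theta(X)=\min_{\mu}\mathbb E[-\log\Phi(\sigma\mu_J)]+O(\delta)=\mathsf H+O(\delta).$$

Substitution into (9) proves (12). ∎

## Appendix E: Proof of Corollary 2

By Theorem 1 and Lemma 2, there is $\epsilon>0$ such that $U(b^*-\epsilon\mathbf 1)<(R-\epsilon)n$ with high probability. For large $C$, the event $\|w\|>C\sqrt n$ has exponentially smaller probability than $e^{-Rn}$. With high probability, some restart therefore satisfies

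$$\|w\|\le C\sqrt n,\qquad\sigma\circ w+A^T\nu\ge\epsilon\mathbf 1\quad\text{for some }\nu.$$

By (P1), $\|\nu\|\le C$.

Let $\hat x$ solve (2) for this restart, and put $d=\sigma\circ(\hat x-x^*)\ge0$. Comparing its objective value with that of $x^*$ gives

$$\tfrac12\|Ad\|^2+h\epsilon\|d\|_1\le\langle z+h\nu,Ad\rangle\le Ch\|Ad\|.$$

Thus $\|Ad\|+\epsilon\|d\|_1\le Ch$. The restricted isometry property of order proportional to $n$ implies $\|d\|\le C(\|Ad\|+\|d\|_1)/\sqrt n$ for every $d$ [24]. If $h/\sqrt n$ is small enough, then $\|d\|<1/2$, so rounding gives $x^*$.

Finally, each nonzero $d\in\{0,1\}^n$ satisfies $\mathbb P(\|Ad\|\le2h)\le(Ch/\sqrt n)^m$. By a union bound, $x^*$ is the only binary vector with residual at most $h$ when $h/\sqrt n$ is small enough. ∎

## Appendix F: Proof of Theorem 2

### 1) A scalar inequality

For a fair sign $\sigma$ and every real $w$, we claim that

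$$\mathbb E\exp\Big(\tfrac49\big[G_-^2-(G+\sigma w)_-^2\big]\Big)\le1.\tag{29}$$

Call the left side $I(w)$. It is even, $I(0)=1$, and $I(\infty)=\frac12\mathbb Ee^{4G_-^2/9}=1$. Let $Y$ have density $ye^{-y^2/2}$ on $(0,\infty)$. For $t>0$, differentiation gives

$$I'(t)=\tfrac49\varphi(t/3)\,[I_1(t)-I_2(t)],\qquad I_1=\mathbb Ee^{-tY/9},\quad I_2=\mathbb Ee^{tY/9-4(t-Y)_+^2/9}.$$

It suffices to show that $\log(I_2/I_1)$ is positive on $(0,3/2]$ and concave on $[3/2,\infty)$. Then $I$ first decreases and afterwards increases, which proves (29).

For positivity, use Jensen's inequality, the bound $\mathbb E(t-Y)_+^2\le t^4/12$, and $e^{-x}\le1-x+x^2/2$. These give

$$\log\frac{I_2}{I_1}\ge\frac{2t}9\sqrt{\frac\pi2}-\frac{t^2}{81}-\frac{t^4}{27}>0\qquad(0<t\le3/2).$$

For concavity, note that $\log I_1$ is convex. Let $\mathbb P_t$ be the law of $Y$ tilted by the integrand of $I_2$. Apply the Brascamp–Lieb inequality, $\operatorname{Var}\phi\le\mathbb E[\phi'^2/V'']$ for a density $e^{-V}$ with $V''>0$. It yields

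$$(\log I_2)''\le\Big(\frac9{17}-\frac89\Big)\mathbb P_t(Y<t)+\frac1{81}\mathbb P_t(Y>t).$$

The logarithm of the tilted density has the decreasing derivative $1/y-y+t/9+\frac89(t-y)_+$. For $t\ge3/2$, this is negative at $y=t-1/4$ and at most $-2/3$ at $y=t$. Thus $\mathbb P_t(Y<t)\ge\frac16\mathbb P_t(Y>t)$, and $(\log I_2)''<0$.

### 2) Proof of part (a)

Condition on the list. By Lemma 1, success implies $t\,\sigma\circ w+A^T\nu>0$ for some listed $w$, some $t\ge0$ and some unit vector $\nu$. Condition on $\sigma$ and apply (22), maximizing over unit vectors $u\le0$. First restrict $t$ to a bounded interval, and then let the interval grow. This gives

$$\mathbb P(\text{success})\le2\,\mathbb P\big(\exists\,w,t:\ \|(g+t\,\sigma\circ w)_-\|\le\|g'\|\big).$$

With high probability, $\|g'\|^2\le m+o(n)$, $\|g_-\|^2\ge n/2-o(n)$ and $\|g\|_\infty\le n$.

Clip the entries of $tw$ to $[-2n,2n]$ and round them to multiples of $1/n$. On the preceding event, this increases the norm on the left by at most $n^{-1/2}$. Each entry is monotone in $t$, so each $w$ produces only $O(n^3)$ rounded vectors $\tilde w$, none of which depends on $\sigma$ or $g$.

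One of these vectors must then satisfy

$$\|g_-\|^2-\|(g+\sigma\circ\tilde w)_-\|^2\ge n/2-m-o(n).$$

By (29), independence and Markov's inequality, each does so with probability at most $\exp(-\frac49(n/2-m)+o(n))$. A union bound proves (a).

### 3) Proof of part (b)

In view of (a), it remains to analyze Algorithm 1. Fix $\Gamma>0$ and let $\epsilon_0=\sqrt{1/2-\delta}$ be small. Constants in $O(\epsilon_0)$ depend only on $\Gamma$.

For a set $\mathcal T$, let $u(g)$ be the projection of $g$ onto $\mathcal K_{\mathcal T}=\{u\in\mathcal K:u_{\mathcal T}=0\}$. Put

$$\Delta(\mathcal T)=\mathbb E_g\|u\|^2,\qquad\bar u=\mathbb E_gu,\qquad\omega=\Delta(\mathcal T)/m.$$

Almost everywhere, the Jacobian $P(g)$ of $u$ is the orthogonal projection onto $\mathcal L^\perp\cap\mathbb R^{\operatorname{supp}u}$. Its trace has mean $\Delta(\mathcal T)$ and variance at most $2\Delta(\mathcal T)$ [25]. For $\mathcal T=\varnothing$, the Crofton formula says that this trace, jointly over $A$ and $g$, has the law of $(\operatorname{Bin}(n,\frac12)-m)_+$. Hence $\Delta(\varnothing)=n/2-m+o(n)$ with high probability.

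Fix $\epsilon>0$. The estimates below hold with high probability, simultaneously for all $\mathcal T$ with $\Delta(\mathcal T)\ge\epsilon n$.

*The diagonal of $P$.* For a fixed set $\mathcal S$ with $|\mathcal S|>m$, the subspace $\mathcal L^\perp\cap\mathbb R^{\mathcal S}$ is uniformly random in $\mathbb R^{\mathcal S}$. For its projection $P$, the sum $\sum_{i\in\mathcal S}\big|P_{ii}-\operatorname{tr}P/|\mathcal S|\big|$ has mean $O(\sqrt n)$ and is $C\sqrt n$-Lipschitz. By (23), it is $o(n)$ for all $\mathcal S$ at once. Combining this with the variance bound gives

$$\sum_i\eta_i=o(n),\qquad\text{where }\eta_i=\mathbb E_g(P_{ii}-\omega)_+.\tag{30}$$

*The shape of $\bar u$.* Gordon's escape theorem [21] states that $\ker A$ misses, with high probability, a fixed closed set of unit vectors whose Gaussian width is at most $\sqrt m-c_0\sqrt n$. Apply it to the unit vectors with $\max_{q\in\mathcal Q}\langle q,u\rangle\le\sqrt m-2c_0\sqrt n$, for arbitrarily small $c_0$.

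It follows that every nonzero $u\in\mathcal K$ has correlation at least $\sqrt{2\delta}-o(1)$ with $q_+$ for some $q\in\mathcal Q$. Consequently,

$$\|u\|_1=(1+O(\epsilon_0))\sqrt{n/\pi}\,\|u\|\qquad(u\in\mathcal K).$$

Now $\bar u\in\mathcal K$ and $\|\bar u\|_1=\mathbb E_g\|u\|_1$. The Gaussian Poincaré inequality gives $\Delta-1\le(\mathbb E_g\|u\|)^2\le\Delta$. Therefore $\|\bar u\|^2=(1+O(\epsilon_0))\Delta$, and some $q=q(\mathcal T)\in\mathcal Q$ satisfies

$$\|\bar u/\sqrt\omega-q_+\|=O(\epsilon_0)\sqrt n.\tag{31}$$

*The value of one entry.* Let $d_i=\Delta(\mathcal T)-\Delta(\mathcal T\cup\{i\})\ge0$. The cone $\mathcal K_{\mathcal T\cup\{i\}}$ is contained in $\mathcal K_{\mathcal T}$ and is orthogonal to the coordinate vector $e_i$. Hence, for $t\ge0$,

$$d_i\ge\mathbb E_g\big[\|u(g)\|^2-\|u(g-te_i)\|^2\big]=2t\bar u_i-2\int_0^t(t-s)\,\mathbb E_gP_{ii}(g-se_i)\,ds.$$

A Gaussian change of measure and Cauchy–Schwarz give $\mathbb E_gP_{ii}(g-se_i)\le\omega+e^{s^2/2}\sqrt{\eta_i}$. Set $y_i=\min((q_i)_+^2,\Gamma)$ and take $t=\sqrt{y_i/\omega}$, which is bounded independently of $n$. By (30) and (31),

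$$\sum_i(y_i-d_i)_+\le O(\epsilon_0)\,n.\tag{32}$$

*The probability of a good set.* Put

$$Y=\min(G_+^2,\Gamma),\qquad N_\Gamma=\mathbb Ee^{4Y/9},\qquad\bar y=\mathbb E[Ye^{4Y/9}]/N_\Gamma.$$

Build $\mathcal T$ one index at a time under a tilted law that selects $i$ with probability proportional to $e^{4y_i/9}$. Once $\Delta(\mathcal T)<\epsilon n$, continue with an arbitrary $q\in\mathcal Q$.

The multiset of the $y_i$ does not depend on $\mathcal T$. The selected values are therefore independent and identically distributed, with mean $\bar y+o(1)$. While $\Delta\ge\epsilon n$, (32) shows that the bounded variable $\min(d_i,y_i)$ has conditional mean at least $\bar y-O(\epsilon_0)$. By Azuma's inequality, we reach $\Delta<\epsilon n$ with high tilted probability within a deterministic number of steps

$$k=(1+O(\epsilon_0))\,(n/2-m)/\bar y.$$

Changing back to uniform selection, the probability that $\Delta(\mathcal T)<\epsilon n$ is at least

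$$\exp\big(-k(\tfrac49\bar y-\log N_\Gamma)-o(n)\big).$$

All signs in Algorithm 1 are correct with probability at least $2^{-k}$.

*Completion.* The dual cone of $\mathcal K_{\mathcal T}$ is $\mathcal C+\mathbb R^{\mathcal T}$, and the mean squared distance from $g$ to this cone is $\Delta(\mathcal T)$. Suppose $\Delta(\mathcal T)<\epsilon n$. Jensen's inequality and Lemma 2, with $\kappa=\sqrt\epsilon$, show that the cone has Gaussian measure at least $e^{-n\epsilon'}$, where $\epsilon'\to0$ as $\epsilon\to0$.

As $M\to\infty$, the sets $\mathcal C-M\mathbf 1_{\mathcal T}$ increase to this cone. There are finitely many $\mathcal T$, so a large deterministic $M=M(n)$ captures at least half of the measure for every $\mathcal T$, with high probability over $A$.

Multiplying the three probabilities and letting $\epsilon\downarrow0$ gives

$$\mathcal E^*(\delta)\le(1+O(\epsilon_0))\Big(\frac49+\frac{\log(2/N_\Gamma)}{\bar y}\Big)\Big(\frac12-\delta\Big).$$

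Let $\delta\uparrow1/2$ and then $\Gamma\to\infty$. Since $N_\Gamma\to2$ and $\bar y\to27/4$, this proves (13). ∎
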